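# Overfitting Needs Many Unstable Directions in Shallow ReLU Networks: Generalization Above the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum is unstable for gradient descent with step size $\eta$ if its Hessian has an eigenvalue above $2/\eta$. Unless $\eta$ is tiny, a univariate two-layer ReLU network that interpolates noisy labels has such an eigenvalue. We ask how many it must have. For $n$ equispaced inputs and noise level $\sigma$, we show that the smallest possible $m$-th eigenvalue of an interpolating network, over all widths, is $\Theta(\sigma n^2/m^3)$. The answer is therefore $\Theta((\eta\sigma n^2)^{1/3})$.

We then drop interpolation and allow uniformly random inputs in any fixed dimension $d$. In the interior of the support, each unstable direction lets a network absorb the noise of $(n/(\eta\sigma))^{2d/(3d+3)}$ labels, and no more up to logarithmic factors. At constant step size and noise level, overfitting thus takes $\widetilde\Theta(n^{(d+3)/(3d+3)})$ unstable directions. With boundedly many, the rate $n^{-(d+3)/(2d+3)}$ survives outside a few slabs.

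## 1 Introduction

How far from stable is a network that overfits? Qiao et al. (2024) showed that a univariate ReLU network whose Hessian eigenvalues are all at most $2/\eta$ cannot overfit in the interior of the data. They also showed that interpolating $n$ noisy labels forces the largest eigenvalue up to $\Omega(\sigma n^2)$.

The size of one eigenvalue does not tell us how robust this protection is. Hessians of trained networks often have a few large outliers (Ghorbani et al., 2019), and preconditioned optimizers run where the largest eigenvalue is far above $2/\eta$ (Cohen et al., 2022). If an overfitting network could put all of its excess curvature into three directions, damping those directions would remove the protection. We therefore ask:

> *How many Hessian eigenvalues must exceed $2/\eta$ before a network can overfit?*

The existing approach turns curvature into a bound on a weighted total variation. It cannot answer this question, because a few unstable directions already allow arbitrarily large total variation, as a network with one steep neuron shows.

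### 1.1 Summary of Contributions

1. On the counter-example of Qiao et al., we determine the smallest possible $m$-th Hessian eigenvalue of an interpolating network, up to universal constants (Theorem 3.1). At constant step size, interpolation takes $\Theta(n^{2/3})$ unstable directions.
2. In every fixed dimension, a network with $m$ unstable directions has sparse piecewise affine approximations outside $O(m+1)$ slabs (Theorem 4.1). This holds for all widths and all labels.
3. We determine, up to a factor $\log^2 n$, how much noise such a network can fit (Theorems 4.2 and 4.3). This gives the number of unstable directions needed to overfit (Corollary 4.4). Equivalently, it gives the rank a preconditioner needs to bring an overfitting network below the edge of stability.

**Technical novelty.** We view neurons as points in the space of hyperplanes and prove that, at every scale, the number of heavy clusters of neurons is at most a constant times $m+1$. The proof rests on an Ingham-type inequality for separated hyperplanes. Exchanging points and hyperplanes in the same inequality gives the matching construction.

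**Disclaimers and limitations.** We study sets of parameters defined by curvature and do not say which of their elements an optimizer reaches. The extremal networks of Theorem 3.1 are global minima. Those of Theorem 4.3 are not claimed to be stationary. Our risk bounds concern the interior of the support, and constants depend on the dimension.

### 1.2 Related Work and Implications of Our Results

**Minima stability.** The function-space view of stability is due to Mulayoff et al. (2021), and to Nacson et al. (2023) for multivariate inputs. Qiao et al. (2024) removed interpolation and obtained the interior rate $n^{-4/5}$. Liang et al. (2025a,b) treated multivariate inputs and showed how neurons near the boundary of the data can fit noise at little cost in curvature. Wu and Su (2023) used the trace of the Hessian. All of these bounds need control of the top of the spectrum, whereas we leave the top $m$ eigenvalues unrestricted. Our construction shows that a few unstable directions can create a boundary-like region in the middle of the data.

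**Spectral measures of complexity.** Oymak et al. (2019) exploit a low-rank Jacobian near initialization. Kharel et al. (2026) bound the expected generalization gap by an effective dimension at the trained point, for rules that select local minimizers in a suitably regular way. Our bounds are uniform over parameters, and the price of a direction is different. A linear fit along one fixed direction absorbs one label's worth of noise. An unstable direction of a univariate network can absorb $n^{1/3}$.

**Tools from approximation theory.** Lemma F.3 adapts the inequality of Ingham (1936) and Kahane (1962). Our stopping-time partition follows Birman and Solomyak (1967). The combination of local expansion and random sampling comes from Makovoz (1996) and Siegel and Xu (2024).

## 2 Notations and Problem Setup

The constants $c,C>0$, and those hidden in $\lesssim$, depend only on $d$ and on the parameters $\rho,\gamma$ below. We assume that $n$ exceeds a constant of the same kind. Euclidean norms are written $|\cdot|$.

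**Network and loss.** With $\phi(u)=\max\{u,0\}$ and arbitrary width $k$, let
$$f_\theta(x)=\sum_{j=1}^k a_j\phi(w_j\cdot x+b_j)+b_0,\qquad \mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n\big(f_\theta(x_i)-y_i\big)^2 .$$
We call $\theta$ *regular* if $w_j\cdot x_i+b_j\ne0$ for all $i,j$, so that $\mathcal L$ is twice differentiable at $\theta$. The $m$-th largest eigenvalue of a matrix is $\lambda_m$. For a positive semidefinite matrix of size less than $m$ we set $\lambda_m=0$.

**Definition 2.1 (Unstable directions).** For regular $\theta$, let $U_\eta(\theta)$ be the number of eigenvalues of $\nabla^2\mathcal L(\theta)$ that exceed $2/\eta$.

The stable solutions of Qiao et al. are those with $U_\eta=0$. Other values have a similar meaning. For a positive definite matrix $A$, the iteration $\theta\leftarrow\theta-\eta A\nabla\mathcal L(\theta)$ is gradient descent in the coordinates $A^{-1/2}\theta$. Its stability condition is
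$$\lambda_1\big(A^{1/2}\,\nabla^2\mathcal L(\theta)\,A^{1/2}\big)\le 2/\eta.\tag{1}$$

**Lemma 2.2.** *Condition (1) holds for some $A\succ0$ with $\operatorname{rank}(A-\mathrm{Id})\le m$ if and only if $U_\eta(\theta)\le m$.*

The proof is in Appendix A.

**Regression with noisy labels.** The inputs lie in $[-1,1]^d$, and $y_i=f_0(x_i)+\epsilon_i$ with independent $\epsilon_i\sim\mathcal N(0,\sigma^2)$. For a set $S$, write $\langle u,v\rangle_S=\frac1n\sum_{x_i\in S}u(x_i)v(x_i)$. The associated norm is $\|\cdot\|_S$, or $\|\cdot\|_n$ on the whole sample. Define
$$\mathrm{MSE}_S(f)=\|f-f_0\|_S^2,\qquad \mathrm{Gain}_S(f)=\|y-f_0\|_S^2-\|y-f\|_S^2 .$$
The gain measures how much noise $f$ has fitted. In the terminology of Qiao et al., $f$ is *optimized over $S$* when $\mathrm{Gain}_S(f)\ge0$. The interior region is $\mathcal I=[-\rho,\rho]^d$. A *slab* is the region between two parallel hyperplanes.

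## 3 Interpolating Noisy Labels Takes Many Unstable Directions

We begin with $d=1$ and equispaced inputs $x_i=-1+2(i-1)/(n-1)$. With $f_0=0$, this is the counter-example of Qiao et al.

**Theorem 3.1.** *For any fixed $f_0$, the following hold with probability at least $1-e^{-cn}$.*

*(i) Every regular interpolating $\theta$, of any width, satisfies*
$$\lambda_m\big(\nabla^2\mathcal L(\theta)\big)\ge \frac{c\,\sigma n^2}{m^3}\qquad\text{for all }1\le m\le n/96 .$$

*(ii) If $f_0=0$, then for each $3\le m\le n$ some regular interpolating $\theta$ of width $2(n-1)$ has $\lambda_m(\nabla^2\mathcal L(\theta))\le C\sigma n^2/m^3$.*

The proof is deferred to Appendix B. The case $m=1$ of (i) is the bound of Qiao et al. For $f_0=0$ and $Cn^{-2}\le\eta\sigma\le1$, the theorem gives
$$\min\{U_\eta(\theta):\theta\text{ regular},\ \mathcal L(\theta)=0\}=\Theta\big((\eta\sigma n^2)^{1/3}\big).$$
By Lemma 2.2, this is also the least rank of $A-\mathrm{Id}$ for which some regular global minimum becomes linearly stable. The preconditioner may depend on the labels and on the minimum.

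## 4 Main Results

From now on $d\ge1$ is fixed, the inputs are i.i.d. uniform on $[-1,1]^d$ and independent of the noise, and networks need not interpolate.

### 4.1 Few Unstable Directions in the Function Space

Call a function *$N$-sparse* if it is a sum of at most $N$ terms, each an affine function times the indicator of an intersection of at most $2d+1$ half-spaces. For $d=1$, such a function is piecewise affine with $O(N)$ pieces.

**Theorem 4.1.** *Let $0<\rho<1$. With probability at least $1-1/n$ over the inputs, the following holds for all labels, all $\eta>0$ and all regular $\theta$. Put $M=U_\eta(\theta)+1$, and let $M^{1-1/d}(\log n)^2/n\le t\le1$.*

*There is a set $S$, obtained from $\mathcal I$ by deleting at most $CM$ slabs of width at most $Ct$, such that for every $r\ge1$ some $CMr\log n$-sparse function $g_r$ satisfies*
$$\|f_\theta-g_r\|_S^2\le \frac{CM}{\eta^2t^2\,r^{1+2/d}}\Big(\frac{t}{r^{1/d}}+\frac{\log n}{n}\Big).\tag{2}$$

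The proof is in Appendix C. The bound involves neither the width, the weights, the training loss nor the sizes of the unstable eigenvalues.

### 4.2 How Much Noise One Unstable Direction Can Fit

For the remaining results, assume and define
$$n^{-\frac{d+3}{2d}}\le\eta\sigma\le1,\qquad q=\Big(\frac n{\eta\sigma}\Big)^{\frac{2d}{3d+3}} .\tag{3}$$
The lower bound on $\eta\sigma$ says exactly that $q\le n$.

**Theorem 4.2.** *Fix $0<\rho<1$ and any $f_0$. With probability at least $1-2/n$, the following hold for all $\eta$ as in (3) and all regular $\theta$, with $M=U_\eta(\theta)+1$.*

*(i) On the whole interior,*
$$\mathrm{MSE}_{\mathcal I}(f_\theta)+2\,\mathrm{Gain}_{\mathcal I}(f_\theta)\le C\sigma^2\,\frac{Mq}{n}\,\log^2n .$$

*(ii) If $Mq\le n$ and $q/n\le t\le1$, there is a set $S$, obtained from $\mathcal I$ by deleting at most $CM$ slabs of width at most $Ct$, such that*
$$\mathrm{MSE}_S(f_\theta)+2\,\mathrm{Gain}_S(f_\theta)\le CM\Big(\frac{\sigma^2}n\Big)^{\frac{d+3}{2d+3}}\Big(\frac1{\eta^2t}\Big)^{\frac d{2d+3}}\log^2n .$$

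The proof is in Appendix D. Each right-hand side bounds the gain of every network, and the MSE of every network optimized over the set in question. For bounded $M$ and fixed $t,\eta,\sigma$, part (ii) gives $\widetilde O(n^{-4/5})$ when $d=1$. In general it gives the minimax exponent for the variation space of shallow ReLU networks (Parhi and Nowak, 2023).

### 4.3 The Number of Unstable Directions Needed to Overfit

Part (i) of Theorem 4.2 is sharp in $M,n,\eta$ and $\sigma$, up to the logarithm.

**Theorem 4.3.** *Let $f_0=0$, $0<\rho\le1$ and $0<\gamma\le1/4$. Fix $\eta$ as in (3) and an integer $m\ge3d+4$. With probability at least $1-\gamma$, there is a regular $\theta$ with $U_\eta(\theta)\le m$ and*
$$\min\big\{\mathrm{MSE}_{\mathcal I}(f_\theta),\ \mathrm{Gain}_{\mathcal I}(f_\theta)\big\}\ge c\,\sigma^2\min\{1,\ mq/n\}.$$
*If $m\ge Cn/q$, it also satisfies $\|y-f_\theta\|_{\mathcal I}^2\le\gamma\|y\|_{\mathcal I}^2$.*

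The proof is in Appendix E. For $d=1$ and constant $\eta,\sigma$, seven unstable directions already raise the worst interior MSE of optimized networks from $\widetilde O(n^{-4/5})$ to $\widetilde\Theta(n^{-2/3})$. Fitting a constant fraction of the noise takes many more.

**Corollary 4.4.** *Let $f_0=0$ and $0<\gamma\le1/4$, fix $\eta$ as in (3), and let $\mathcal L_0$ be the training loss of $f_0$. Put*
$$m_*=n/q=n^{\frac{d+3}{3d+3}}(\eta\sigma)^{\frac{2d}{3d+3}} .$$
*With probability at least $1-2\gamma$:*

- *every regular $\theta$ with $\mathcal L(\theta)\le(1-\gamma)\mathcal L_0$ has $U_\eta(\theta)+1\ge c\,m_*/\log^2n$;*
- *some regular $\theta$ with $\mathcal L(\theta)\le\gamma\mathcal L_0$ has $U_\eta(\theta)\le Cm_*$.*

The exponent of $n$ is $2/3$, $5/9$ and $1/2$ for $d=1,2,3$. It stays above $1/3$ in every fixed dimension.

## 5 Proof Overview

**Proof overview of Theorem 4.1.** The Hessian blocks for the hidden biases and for the output weights contain no residual term. They are the Gram matrices of step functions and of ReLUs. Steps whose hyperplanes are $h$ apart are linearly independent at level $h$ in squared norm, and ReLUs at level $h^3$. Hence all but $O(M)$ clusters of neurons of diameter $h$ satisfy
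$$\sum a_j^2\lesssim\frac1{\eta h},\qquad \sum|w_j|^2\lesssim\frac1{\eta h^3},\qquad\text{and so}\qquad \sum|a_j||w_j|\lesssim\frac1{\eta h^2}.$$
We sparsify these clusters and subdivide the others. Those that remain at scale $t$ give the deleted slabs.

**Proof overview of Theorem 4.2.** Chaining along $g_r,g_{2r},g_{4r},\dots$ gives (ii). The slabs contain noise of energy $\widetilde O(\sigma^2Mt)$. The two contributions balance at $t=q/n$.

**Proof overview of Theorem 4.3.** Consider neurons whose hyperplanes stay inside one slab containing about $\nu$ inputs. On either side of the slab their gradients are affine in $x$, and this part of the Hessian has bounded rank. Fitting the noise inside the slab leaves a remainder of trace $O(\sigma\nu^{(3d+3)/(2d)}/n)$. This is below $1/\eta$ when $\nu$ is a small multiple of $q$.

## 6 Conclusion

Overfitting solutions of shallow ReLU networks are unstable in polynomially many directions, and the noise that a network can fit in the interior grows linearly with their number, up to logarithms. The protection given by a large step size therefore survives every preconditioner that alters far fewer than $m_*$ directions. It remains open to remove the logarithms and to determine the count for exact interpolation when $d\ge2$.

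## A Some Facts About the Hessian

Write $\phi_j(x)=\phi(w_j\cdot x+b_j)$ and $\chi_j(x)=\mathbf 1\{w_j\cdot x+b_j>0\}$. At a regular $\theta$, direct differentiation gives $\nabla^2\mathcal L=G+R$.

Here $G$ is the Gram matrix in $\langle\cdot,\cdot\rangle_n$ of the partial derivatives of $f_\theta$ with respect to the parameters, which we call *features*. They are the constant $1$ and, for each neuron, $\phi_j$, $a_j\chi_j$ and the $d$ coordinates of $a_j\chi_jx$.

The matrix $R$ only couples $a_j$ with $(w_j,b_j)$, through the vector
$$R_j=\frac1n\sum_i\big(f_\theta(x_i)-y_i\big)\chi_j(x_i)\,(x_i,1).$$
Thus $\|R\|_{\rm op}=\max_j|R_j|$, and $R=0$ under interpolation.

**Lemma A.1.** *If $\nabla^2\mathcal L$ has at most $m$ eigenvalues above $z$, then so do the Gram matrices of $(\phi_j)_j$ and of $(a_j\chi_j)_j$.*

*Proof.* They are the principal submatrices of $\nabla^2\mathcal L$ indexed by $(a_j)_j$ and by $(b_j)_{j\ge1}$, since $R$ vanishes on both. Apply Cauchy interlacing. ∎

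**Lemma A.2.** *Let $E$ be a linear space of functions on the sample, and let $T$ be the sum of the squared $\|\cdot\|_n$-distances from the features to $E$. Then $\lambda_{\dim E+i}(G)\le T/i$ for all $i\ge1$.*

*Proof.* Projecting the features on $E$ and $E^\perp$ writes $G$ as a sum of two positive semidefinite matrices. One has rank at most $\dim E$ and the other has trace $T$. Apply Weyl's inequality. ∎

*Proof of Lemma 2.2.* Condition (1) says $\nabla^2\mathcal L\preceq(2/\eta)A^{-1}$. It bounds the Rayleigh quotient by $2/\eta$ on $\ker(A-\mathrm{Id})$, which has codimension at most $m$. Hence $U_\eta\le m$. Conversely, let $A$ act as $1/(\eta\lambda)$ on each eigenspace with eigenvalue $\lambda>2/\eta$, and as the identity on the others. ∎

## B Proof for the Spectrum of Interpolating Solutions (Theorem 3.1)

Let $h=2/(n-1)$ be the spacing.

**Part (i).** Fix $m$ and put $\ell=3\lfloor n/(96m)\rfloor\ge n/(64m)$. Take $8m$ disjoint blocks of $4\ell$ consecutive inputs. Split the middle half of each block into $2\ell/3$ consecutive triples. Call a triple *rough* if $|y_{i-1}-2y_i+y_{i+1}|\ge\sigma$.

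These second differences are independent Gaussians of variance $6\sigma^2$. Whatever their means, each triple is rough with probability at least $2/3$. There are at least $n/12$ triples. By Hoeffding's inequality and a union bound, with probability $1-e^{-cn}$ at least half of them are rough, for every $m$.

Let $\theta$ be regular and interpolating, and put $\lambda=\lambda_m(\nabla^2\mathcal L)\ge0$. View functions as vectors in $\mathbb R^n$. The matrices
$$K_1=\frac1n\sum_j\phi_j\phi_j^\top,\qquad K_0=\frac1n\sum_ja_j^2\chi_j\chi_j^\top$$
have the same nonzero eigenvalues as the Gram matrices in Lemma A.1. So each has fewer than $m$ eigenvalues above $\lambda$.

For a block $B$, let $J_B$ be the set of neurons whose knot $p_j=-b_j/w_j$ lies in the convex hull of its middle half. Let $v_B$ and $v_B'$ take the values $(1,-1,-1,1)$ and $(1,0,0,-1)$ on the four quarters of $B$, and vanish elsewhere. Then $v_B$ annihilates affine functions and $v'_B$ annihilates constants. For $j\in J_B$,
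$$v_B^\top\phi_j=\frac{|w_j|}2\sum_iv_{B,i}|x_i-p_j|\ge\frac{|w_j|}2\big(3\ell^2h-2\ell^2h\big),\qquad |v_B'^\top\chi_j|=\ell .$$
Both products vanish if $j\in J_{B'}$ with $B'\ne B$.

Discarding the neurons outside $\bigcup_BJ_B$ decreases $K_1$ and $K_0$. The resulting quadratic forms are diagonal on the orthogonal families $(v_B)$ and $(v_B')$ respectively, with Rayleigh quotients at least
$$\frac{\ell^3h^2}{16n}\sum_{J_B}w_j^2\qquad\text{and}\qquad\frac\ell{2n}\sum_{J_B}a_j^2 .$$
Each of these exceeds $\lambda$ for fewer than $m$ blocks. So on at least three quarters of the blocks, Cauchy–Schwarz gives
$$\sum_{J_B}|a_jw_j|\le\frac{6n\lambda}{\ell^2h}.$$
In one of these blocks, at least a quarter of the triples are rough.

The second difference of $f_\theta$ on a triple is at most $h\sum|a_jw_j|$ in absolute value, where the sum runs over knots in the hull of the triple. Summing over the chosen block gives $\sigma\ell/6\le6n\lambda/\ell^2$. Hence $\lambda\ge\sigma\ell^3/(36n)\ge c\sigma n^2/m^3$.

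**Part (ii).** The function
$$y_1+\sum_{i<n}\frac{3(y_{i+1}-y_i)}h\Big[\phi\big(x-x_i-\tfrac h3\big)-\phi\big(x-x_i-\tfrac{2h}3\big)\Big]=y_1+\sum_jc_j\phi(x-p_j)$$
interpolates the data, and no knot is an input. With probability $1-e^{-cn}$, we have $\sum|c_j|\le6n\sum|y_i|\le C\sigma n^2$.

Divide $[-1,1]$ into $M=\lfloor m/3\rfloor$ intervals of length $t=2/M$. Each contains at most $2n/M$ inputs. Realize term $j$ with $w_j=\sqrt{|c_j|/t}$ and $a_j=\operatorname{sign}(c_j)\sqrt{|c_j|t}$. Almost surely all $c_j\neq0$, so $\theta$ is regular.

Let $E$ be the space of functions that are affine on each interval, so $\dim E\le2M$. Each of the three features of neuron $j$ is affine on every interval except the one containing $p_j$, where it is bounded by $\sqrt{|c_j|t}$. Hence $T\le12\sum|c_j|/M^2$. Lemma A.2 gives $\lambda_m\le\lambda_{3M}\le T/M\le C\sigma n^2/m^3$. ∎

## C Proof for the Sparse Approximation (Theorem 4.1)

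We work on the event of Lemma F.1 and put $z=2/\eta$. Increasing $t$ by a factor less than two, we may assume it is a power of $1/2$.

### C.1 Coordinates for Hyperplanes

Partition $\mathcal I$ into $O(1)$ congruent cubes whose concentric $(2d+1)$-fold dilates lie in $[-1,1]^d$. It suffices to approximate $f_\theta$ on one cube, since we can multiply the approximations by the indicators of the cubes and add them.

Change coordinates so that this cube is $[-1,1]^d$. The input law $P$ now has bounded support and a constant density on $[-2d-1,2d+1]^d$. The functions $\phi_j,\chi_j$ are unchanged, so Lemma A.1 still applies to them. We write $w_j,b_j$ for their coefficients in the new coordinates.

Neurons whose hyperplane misses the cube are affine on it, as are those with $w_j=0$. Divide the others into $d$ groups according to a coordinate of $w_j$ of largest absolute value. By the triangle inequality it suffices to treat one group, say that of the first coordinate.

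Write $x=(s,\xi)\in\mathbb R\times\mathbb R^{d-1}$ and $\bar\xi=(\xi,1)$. Then
$$w_j\cdot x+b_j=w_{j1}(s-p_j\cdot\bar\xi),$$
where the first $d-1$ coordinates of $p_j$ lie in $[-1,1]$ and the last lies in $[-d,d]$. Put $\kappa_0(u)=\mathbf 1\{u>0\}$ and $\kappa_1=\phi$. On the sample, modulo affine functions,
$$\phi_j\equiv|w_{j1}|\,\kappa_1(s-p_j\cdot\bar\xi),\qquad\chi_j\equiv\operatorname{sign}(w_{j1})\,\kappa_0(s-p_j\cdot\bar\xi).\tag{4}$$

Give neuron $j$ the masses $\mu_j^0=a_j^2$ and $\mu_j^1=w_{j1}^2$. For a half-open dyadic cube $Q\subset\mathbb R^d$ of side $h$, let $\mu^\alpha(Q)=\sum_{p_j\in Q}\mu_j^\alpha$. Call $Q$ *$\alpha$-heavy* if $\mu^\alpha(Q)>zh^{-2\alpha-1}$.

### C.2 Counting Heavy Cubes

**Lemma C.1.** *For $\alpha\in\{0,1\}$ and each dyadic $h\in[t,1]$, at most $CM$ cubes of side $h$ are $\alpha$-heavy.*

*Proof.* Put $\tau=\Lambda h$, where the large constant $\Lambda\ge1$ is chosen at the end. The constants in Steps 1–3 do not depend on $\Lambda$.

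If $\tau>1$, only $O_\Lambda(1)$ cubes of side $h$ meet $[-d,d]^d$, and we are done. So let $\tau\le1$. If the number of heavy cubes exceeds a sufficiently large multiple of $M$, depending on $\Lambda$, greedy selection gives heavy cubes $Q_1,\dots,Q_{2M}$ at mutual distance at least $\Lambda_0\tau$. Here $\Lambda_0$ is the constant of Lemma F.3. We derive a contradiction. Note that $M\lesssim h^{-d}$, so $\log(2M)\lesssim\log n$.

**Step 1: many combinations are small on the sample.** Define
$$\psi_l=\sum_{p_j\in Q_l}\frac{\mu_j^\alpha}{\mu^\alpha(Q_l)}\,\kappa_\alpha(s-p_j\cdot\bar\xi).$$
For $v\in\mathbb R^{2M}$ and $p_j\in Q_l$, set
$$u_j=\frac{v_l|w_{j1}|}{\mu^1(Q_l)}\quad(\alpha=1),\qquad u_j=\frac{v_l\,a_j\operatorname{sign}(w_{j1})}{\mu^0(Q_l)}\quad(\alpha=0).$$
Set $u_j=0$ for all other neurons. By heaviness,
$$|u|^2=\sum_l\frac{v_l^2}{\mu^\alpha(Q_l)}\le\frac{h^{2\alpha+1}|v|^2}{z}.$$
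By (4), the function $\sum u_j\phi_j$ (for $\alpha=1$) or $\sum u_ja_j\chi_j$ (for $\alpha=0$) equals $\sum_lv_l\psi_l+A_v$ on the sample, with $A_v$ affine.

By Lemma A.1, the relevant Gram matrix has fewer than $M$ eigenvalues above $z$. Requiring $u$ to be orthogonal to their eigenvectors leaves a subspace $V\subset\mathbb R^{2M}$ of dimension at least $M$, on which
$$\Big\|\sum_lv_l\psi_l+A_v\Big\|_n^2\le h^{2\alpha+1}|v|^2.\tag{5}$$

Let $\bar p_l$ be the $\mu^\alpha$-barycenter of the points $p_j\in Q_l$, and put
$$g_v=\sum_lv_l\,\kappa_\alpha(s-\bar p_l\cdot\bar\xi)+A_v .$$
The difference $\psi_l-\kappa_\alpha(s-\bar p_l\cdot\bar\xi)$ is $O(h^\alpha)$ on the support of $P$. It vanishes outside a slab of width $O(h)$, because $\kappa_\alpha$ is affine on each half-line. By Lemma F.1(a), its squared empirical norm is $O(h^{2\alpha+1})$.

Take $v$ uniform on the unit sphere of $V$. For every fixed $\omega\in\mathbb R^{2M}$,
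$$\mathbb E(v\cdot\omega)^2\le|\omega|^2/M,\qquad\mathbb E(v\cdot\omega)^4\le3|\omega|^4/M^2.\tag{6}$$
The first inequality and (5) give
$$\mathbb E\|g_v\|_n^2\lesssim h^{2\alpha+1}.\tag{7}$$

**Step 2: their second differences are spread out.** Let $\Delta_\tau$ be the second difference in $s$ with step $\tau$, and let $\Omega=\mathbb R\times[-1,1]^{d-1}$. On $\Omega$, the function $\Delta_\tau\kappa_\alpha(s-\bar p_l\cdot\bar\xi)$ is bounded by $\tau^\alpha$ and supported on
$$T_l=\{(s,\xi)\in\Omega:|s-\bar p_l\cdot\bar\xi|\le\tau\}.$$

For $p\ne0$, the set $\{\xi\in[-1,1]^{d-1}:|p\cdot\bar\xi|\le2\tau\}$ has measure $O(\tau/|p|)$. To see this, integrate in a coordinate $\xi_i$ with $|p_i|\ge\|p\|_\infty/(2d)$. If there is none, then $|p\cdot\bar\xi|\ge\|p\|_\infty/2$ throughout, so the set is empty unless $|p|\lesssim\tau$.

It follows that $\operatorname{vol}(T_l\cap T_{l'})\lesssim\tau^2/|\bar p_l-\bar p_{l'}|$ for $l\ne l'$. By separation, the $i$-th nearest neighbor of $\bar p_l$ is at distance at least $c\tau i^{1/d}$. Therefore
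$$\int_\Omega\Big(\sum_l\mathbf 1_{T_l}\Big)^2\lesssim M\tau\sum_{i\le2M}i^{-1/d}\lesssim\tau M^{2-1/d}\log n .$$
Since $\Delta_\tau A_v=0$, the second inequality in (6) gives
$$\mathbb E\int_\Omega(\Delta_\tau g_v)^4\lesssim\tau^{4\alpha+1}M^{-1/d}\log n.\tag{8}$$
By Markov's inequality, we can fix a unit vector $v\in V$ for which $g=g_v$ satisfies (7) and (8) without the expectations.

**Step 3: from the sample to the population.** The function $g$ is $(2M+1)$-sparse. By Lemma F.1(b), with $\delta=CM\log n/n$,
$$P(g^2>u)\le2P_n(g^2>u)+\delta\qquad\text{for all }u\ge0.$$
Let $u_0=\inf\{u\ge0:P(g^2>u)\le2\delta\}$ and $Z=\{g^2>u_0\}$. Then $P(Z)\le2\delta$. For $u<u_0$ we have $P(g^2>u)\le4P_n(g^2>u)$. Integrating over $u\in[0,u_0)$ gives
$$\int_{Z^c}g^2\,dP\le4\|g\|_n^2\lesssim h^{2\alpha+1}.$$

If $(s,\xi)\in\bigcup_lT_l$, then $(s,\xi)$ and $(s\pm\tau,\xi)$ lie in $[-2d-1,2d+1]^d$, where $P$ has constant density. Let $Z'$ be the part of $\bigcup_lT_l$ on which one of these three points is in $Z$. Then $\operatorname{vol}(Z')\lesssim M\log n/n$, and
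$$\int_{\Omega\setminus Z'}(\Delta_\tau g)^2\lesssim h^{2\alpha+1}\le\Lambda^{-1}\tau^{2\alpha+1}.$$
By Cauchy–Schwarz, (8) and the assumed lower bound on $t$,
$$\int_{Z'}(\Delta_\tau g)^2\lesssim\tau^{2\alpha+1}\Big(\frac{M^{1-1/d}\log^2n}{n\tau}\Big)^{1/2}\le\Lambda^{-1/2}\tau^{2\alpha+1}.$$
But Lemma F.3 gives $\int_\Omega(\Delta_\tau g)^2\ge c\tau^{2\alpha+1}$. This is a contradiction once $\Lambda$ is large. ∎

### C.3 Sparsifying the Other Cubes

By (4), we must approximate $\sum_jc_j\phi(s-p_j\cdot\bar\xi)$, where $c_j=a_j|w_{j1}|$.

Start from the unit dyadic cubes meeting $[-d,d]^d$. Subdivide a cube whenever it is $0$-heavy or $1$-heavy and has side greater than $t$. By Lemma C.1, this ends with $O(M)$ heavy cubes of side $t$, and $O(M)$ *light* cubes of each dyadic side $h\in[t,1]$. On a light cube, Cauchy–Schwarz gives
$$\sum_{p_j\in Q}|c_j|\le\sqrt{\mu^0(Q)\mu^1(Q)}\le zh^{-2}.\tag{9}$$

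If $p_j$ lies in a cube of side $h'$ with center $p_*$, write
$$\phi(s-p_j\cdot\bar\xi)=(s-p_j\cdot\bar\xi)\,\mathbf 1\{s>p_*\cdot\bar\xi\}+e_j .\tag{10}$$
The first terms, weighted by $c_j$ and summed over the cube, form one affine function times one half-space indicator. On the support of $P$, each remainder $e_j$ is $O(h')$ and vanishes outside a slab of width $O(h')$ that depends only on the cube.

Apply (10) to each remaining heavy cube and delete its slab. This defines $S$, independently of $r$, and these remainders vanish on $S$.

Split each light cube $Q$ of side $h$ into $O(r)$ subcubes of side at most $hr^{-1/d}$, and apply (10) in each. Lemma F.1(a) gives
$$\|e_j\|_n^2\lesssim h^2r^{-2/d}\big(hr^{-1/d}+\log n/n\big).$$
Draw $\lceil r\rceil$ independent indices from $Q$ with probabilities proportional to $|c_j|$, skipping cubes in which all $c_j$ vanish. The average of $(\sum_Q|c_i|)\operatorname{sign}(c_j)e_j$ over the draws is an unbiased estimate of $\sum_Qc_je_j$. By (9), its expected squared error is at most $z^2h^{-4}r^{-1}\max_j\|e_j\|_n^2$.

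Sample independently in different cubes, so that the variances add. Their total is at most
$$C\sum_{\text{dyadic }h\in[t,1]}\frac{Mz^2}{h^2r^{1+2/d}}\Big(\frac h{r^{1/d}}+\frac{\log n}n\Big).$$
This sum is dominated by its term $h=t$, so some outcome satisfies (2). We have used $O(Mr)$ terms at each of $O(\log n)$ scales. ∎

## D Proof for the Risk Bounds (Theorem 4.2)

Work on the events of Lemmas F.1 and F.2, and write $f=f_\theta$. For every set $S$,
$$\mathrm{MSE}_S(f)+2\,\mathrm{Gain}_S(f)=4\langle\epsilon,f-f_0\rangle_S-\|f-f_0\|_S^2\le4\|\epsilon\|_S^2.\tag{11}$$

**Part (ii).** Since $M\le n/q$ and $q\ge n^{2d/(3d+3)}$,
$$\frac{nt}{M^{1-1/d}}\ge\frac{q^{2-1/d}}{n^{1-1/d}}\ge n^{\frac{d^2-2d+3}{3d(d+1)}}\ge\log^2n .$$
Thus Theorem 4.1 applies and provides $S$. Put
$$r_0=\Big(\frac n{\eta^2\sigma^2t}\Big)^{\frac d{2d+3}},\qquad D^2=\frac{\sigma^2Mr_0\log^2n}n .$$
At $t=q/n$ we have $r_0=q$. Hence $1\le r_0\le q\le nt$ throughout the range of $t$, and $tr_0^{-1/d}\ge1/n$.

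Let $g^{(i)}$ be the approximation with $r=2^ir_0$. It is $O(2^iMr_0\log n)$-sparse, and (2) gives
$$\|f-g^{(i)}\|_S^2\lesssim\frac{M\log n}{\eta^2t\,r_0^{1+3/d}}\,2^{-i(1+2/d)}\lesssim D^2\,2^{-i(1+2/d)} .$$
On the inputs in $S$ we have $f-f_0=(g^{(0)}-f_0)+\sum_{i\ge0}(g^{(i+1)}-g^{(i)})$. Applying Lemma F.2 to each term yields
$$\langle\epsilon,f-f_0\rangle_S\lesssim D\|g^{(0)}-f_0\|_S+\sum_{i\ge0}2^{i/2}D\cdot2^{-i(1/2+1/d)}D\lesssim D\|f-f_0\|_S+D^2 .$$
By the equality in (11), $\mathrm{MSE}_S+2\,\mathrm{Gain}_S\lesssim D^2$. This is the claimed bound.

**Part (i).** If $Mq>n$, use the inequality in (11) and $\max_i\epsilon_i^2\lesssim\sigma^2\log n$. Otherwise apply (ii) with $t=q/n$, for which $D^2=\sigma^2Mq\log^2n/n$. By Lemma F.1(a), the deleted slabs contain $O(Mq)$ inputs. By (11), they contribute $O(\sigma^2Mq\log n/n)$. ∎

## E Proof for the Matching Construction (Theorem 4.3 and Corollary 4.4)

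We will choose a small constant $\beta\in(0,1/4)$ and then a large constant $B\ge1$. Write $x=(s,\xi)$ as before. Cut $\{|s|\le\rho\}$ into $M_*=\lceil Bn/q\rceil$ equal slabs, and use the first
$$M=\min\{M_*,\lfloor m/(3d+4)\rfloor\}$$
of them. The expected number of inputs in a slab is $\nu=\rho n/M_*\in[\rho q/(2B),\rho q/B]$.

Let $S$ be the part of $\mathcal I$ in the used slabs, and let $\bar y=(y_i\mathbf 1_S(x_i))_i$. Since $q\ge n^{1/3}$, the Chernoff and Chebyshev inequalities show that, with probability $1-o(1)$, every slab has at most $2\nu$ inputs and
$$\tfrac12\sigma^2\rho^{d-1}M\nu\le|\bar y|^2\le2\sigma^2\rho^{d-1}M\nu .\tag{12}$$

**Step 1: a kernel for each slab.** Within a slab, rescale $s$ to $u\in[0,1]$. Put $h=(\beta/\nu)^{1/d}\le1$. Call an input $(u_i,\xi_i)$ *good* if $u_i\in[\beta,1-\beta]$ and no other input of the slab is within distance $h$ in these coordinates. An input of the slab is bad with probability at most $2\beta+C\nu h^d\le C\beta$, where $C$ depends only on $d$.

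Put $\beta'=\beta/(8d)$ and $\mathcal P=[-\beta',\beta']^{d-1}\times[\beta/4,1-\beta/4]$. For $p\in\mathcal P$ we have $0<p\cdot\bar\xi<1$ on $[-1,1]^{d-1}$, so the hyperplane $u=p\cdot\bar\xi$ stays inside the slab. For the inputs of the slab, define
$$F_i(p)=\phi(u_i-p\cdot\bar\xi_i),\qquad K_{ii'}=\int_{\mathcal P}F_iF_{i'}\,dp .$$

Now exchange points and hyperplanes. Write $p=(\beta'\zeta,s')$ with $\zeta\in[-1,1]^{d-1}$, and put $\pi_i=(-\beta'\xi_i,u_i)$. Then $F_i$ equals $\phi(s'-\pi_i\cdot\bar\zeta)$ plus an affine function of $(s',\zeta)$. For good inputs, the $\pi_i$ are $\beta'h$-separated and $\pi_i\cdot\bar\zeta\in[7\beta/8,1-7\beta/8]$.

Take $\tau=\beta'h/\Lambda_0\le\beta/8$. On its support, the second difference in $s'$ of a combination of good $F_i$ uses only values in $\mathcal P$. Lemma F.3 therefore gives, for every $v$ supported on good inputs,
$$v^\top Kv=\int_{\mathcal P}\Big(\sum_iv_iF_i\Big)^2\ge\frac{\beta'^{\,d-1}}{16}\,c\,\tau^3|v|^2=c_\beta h^3|v|^2 .$$
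So the number of eigenvalues of $K$ below $c_\beta h^3$ is at most the number of bad inputs in the slab.

**Step 2: the fitted values.** In each used slab, let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue at least $c_\beta h^3$. Let $\Pi$ vanish on all other inputs. It depends only on the inputs. Put $\hat y=\Pi\bar y$.

Given the inputs, the expectation of $|\bar y-\hat y|^2$ is at most $\sigma^2$ times the number of bad inputs in the used slabs. Hence $\mathbb E|\bar y-\hat y|^2\le C\beta\sigma^2M\nu$. By Markov's inequality, we can fix $\beta$ so that, with probability at least $1-\gamma/2-o(1)$, both (12) and
$$|\bar y-\hat y|^2\le\gamma|\bar y|^2\tag{13}$$
hold.

A network with fitted values $\hat y$ vanishes on the inputs in $\mathcal I\setminus S$. By (13), it has
$$\mathrm{Gain}_{\mathcal I}\ge(1-\gamma)|\bar y|^2/n,\qquad \mathrm{MSE}_{\mathcal I}\ge(1-\sqrt\gamma)^2|\bar y|^2/n.$$
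Once $B$ is fixed, (12) shows that both are at least $c\sigma^2\min\{1,mq/n\}$. If $m\ge(3d+4)M_*$, then $S=\mathcal I$, and (13) gives the last assertion of the theorem. It remains to realize $\hat y$ with few unstable directions.

**Step 3: the network.** Let $v$ be the restriction of $\hat y$ to one slab, and put $\mu=\sum_i(K^+v)_iF_i$, where $K^+$ is the pseudoinverse. Then $\int_{\mathcal P}F_i\mu=v_i$ for every input of the slab. Since $\operatorname{vol}(\mathcal P)\le1$,
$$\|\mu\|_{L^1}^2\le\|\mu\|_{L^2}^2=v^\top K^+v\le\frac{|v|^2}{c_\beta h^3}.$$

The mean of a bounded finite-dimensional random vector lies in the convex hull of its values outside any null set. Apply this to $(\operatorname{sign}\mu(p)\,F_i(p))_i$, with $p$ of density proportional to $|\mu|$. We obtain a finite representation
$$v_i=\sum_jc_j\phi(u_i-p_j\cdot\bar\xi_i),\qquad p_j\in\mathcal P,\qquad\sum_j|c_j|\le\|\mu\|_{L^1},$$
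in which all $c_j\ne0$ and no hyperplane contains an input. (If $v=0$, the sum is empty.) Summing over the slabs and using (12),
$$\sum_j|c_j|\le C_\beta h^{-3/2}\sqrt M\,|\bar y|\le C_\beta\,\sigma M\nu^{\frac{d+3}{2d}} .\tag{14}$$
Realize term $j$ with output weight $\operatorname{sign}(c_j)\sqrt{|c_j|}$ and pre-activation $\sqrt{|c_j|}\,(u-p_j\cdot\bar\xi)$.

The neurons of one slab sum to zero on its left and to an affine function $A(x)$ on its right. If its right face is $s=s_1$, add the two neurons
$$\phi\big(L(s-s_1)\big)-\phi\big(L(s-s_1)+A(x)\big).$$
Almost surely no input lies on a face. For large $L$, both pre-activations therefore have the sign of $s-s_1$ on the sample, and the pair cancels $A$ on the right. With $b_0=0$, we obtain a regular network with fitted values $\hat y$.

**Step 4: counting unstable directions.** Let $E$ consist of the functions that are affine on each used slab and on each of the two outer regions. Then $\dim E\le(d+1)(M+2)\le(3d+3)M$.

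The constant feature and the features of the added pairs lie in $E$. Each of the $d+2$ features of any other neuron $j$ is affine on every region except its own slab, where it is bounded by $\sqrt{|c_j|}$. By (14), $\nu\le q/B$ and (3),
$$T\le(d+2)\frac{2\nu}n\sum_j|c_j|\le C_\beta\frac{\sigma M}n\,\nu^{\frac{3d+3}{2d}}\le C_\beta B^{-3/2}\,\frac M\eta .$$
Fix $B$ so that $T\le M/\eta$. By Lemma A.2, $G$ has at most $(3d+4)M\le m$ eigenvalues above $1/\eta$.

Finally, $\hat y-y$ is the image of $y$ under a matrix of norm at most $2$ that depends only on the inputs. Given the inputs and a fixed half-space, each coordinate of the corresponding vector $R_j$ is therefore a centered Gaussian of variance at most $4\sigma^2/n$. Half-spaces cut out at most $n^C$ subsets of the sample. Hence $\|R\|_{\rm op}\le\sigma\le1/\eta$ with probability $1-o(1)$, and Weyl's inequality gives $U_\eta(\theta)\le m$. The total failure probability is at most $\gamma/2+o(1)\le\gamma$. ∎

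*Proof of Corollary 4.4.* The second assertion is Theorem 4.3 with $\rho=1$.

For the first, choose $\rho$ with $1-\rho^d=\gamma/4$. With probability $1-o(1)$, we have $\|\epsilon\|_n^2\ge3\sigma^2/4$ and $\|\epsilon\|_{\mathcal I^c}^2\le\gamma\sigma^2/2$. If $\mathcal L(\theta)\le(1-\gamma)\mathcal L_0$, then
$$\mathrm{Gain}_{\mathcal I}(f_\theta)\ge\gamma\|\epsilon\|_n^2-\|\epsilon\|_{\mathcal I^c}^2\ge\gamma\sigma^2/4 .$$
Now apply Theorem 4.2(i). ∎

## F Technical Lemmas

Half-spaces cut out at most $n^C$ subsets of any $2n$ points. Restricted to such points, the $N$-sparse functions therefore lie in a union of at most $n^{CN}$ linear spaces of dimension at most $(d+1)N$. Let $P$ be the input law and $P_n$ the empirical law.

**Lemma F.1.** *With probability at least $1-1/n$:*

*(a) every slab of width $w$ has $P_n$-measure at most $C(w+\log n/n)$;*

*(b) for all $N\ge1$, all $N$-sparse $g$ and all $u\ge0$, we have $P(g^2>u)\le2P_n(g^2>u)+CN\log n/n$.*

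*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. Suppose a class of sets cuts out at most $\Gamma$ subsets of any $2n$ points. Then with probability at least $1-\delta$, every set $Z$ in the class satisfies
$$P(Z)\le2P_n(Z)+C\log(8\Gamma/\delta)/n,$$
and the same inequality with $P$ and $P_n$ exchanged.

For slabs, $\Gamma\le n^C$. In (b), within each of the $n^{CN}$ linear spaces, the subset is determined by the signs of $4n$ linear forms in at most $(d+1)N+1$ variables, one of which is $\sqrt u$. So $\Gamma\le n^{CN}$. Take $\delta=n^{-2}$ in (a) and $\delta=n^{-2-N}$ in (b), and sum over integers $N$. ∎

**Lemma F.2.** *Given the inputs and $f_0$, with probability at least $1-1/n$ we have $\max_i|\epsilon_i|\le C\sigma\sqrt{\log n}$ and*
$$|\langle\epsilon,u\rangle_S|\le C\sigma\sqrt{N\log n/n}\;\|u\|_S .$$
*The latter holds for all $N\ge1$, all $u\in\{g,g-f_0\}$ with $g$ $N$-sparse, and all $S$ obtained from $\mathcal I$ by deleting at most $N$ slabs.*

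*Proof.* The first claim is a Gaussian union bound. For the second, the vectors $u\mathbf 1_S$ lie in at most $n^{CN}$ linear spaces of dimension at most $(d+1)N+1$. The projection of $\epsilon$ on a space of dimension $D$ has Euclidean norm above $\sigma(\sqrt D+\sqrt{2v})$ with probability at most $e^{-v}$. Take $v=C'N\log n$ with $C'$ large, and apply a union bound over the spaces and over $N$. ∎

For the last lemma, recall that $\kappa_0(u)=\mathbf 1\{u>0\}$, $\kappa_1=\phi$, $\bar\xi=(\xi,1)$, and $\Delta_\tau g(s)=g(s+\tau)-2g(s)+g(s-\tau)$. When $d=1$, the variable $\xi$ is absent.

**Lemma F.3 (Separated hyperplanes).** *There are $\Lambda_0\ge1$ and $c>0$, depending only on $d$, with the following property. If finitely many points $p_l\in\mathbb R^d$ are $\Lambda_0\tau$-separated, then for $\alpha\in\{0,1\}$ and every real vector $v$,*
$$\int_{\mathbb R\times[-1,1]^{d-1}}\Big(\sum_lv_l\,\Delta_\tau\kappa_\alpha(s-p_l\cdot\bar\xi)\Big)^2ds\,d\xi\ \ge\ c\,\tau^{2\alpha+1}|v|^2 .$$

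*Proof.* Rescaling $s$ and the $p_l$ reduces to $\tau=1$. The function $\Delta_1\kappa_1=\max\{1-|s|,0\}$ has Fourier transform $4\sin^2(\omega/2)/\omega^2$, and $\Delta_1\kappa_0$ is its derivative. Both transforms are bounded away from zero for $\omega\in[1,3]$. By Plancherel's theorem in $s$, the integral is at least
$$c\int_1^3\int_{[-1,1]^{d-1}}\Big|\sum_lv_le^{-\mathrm i\,\omega\,p_l\cdot\bar\xi}\Big|^2d\xi\,d\omega .$$

The injective map $(\omega,\xi)\mapsto\zeta=\omega\bar\xi$ has Jacobian $\omega^{d-1}\le3^{d-1}$. Its image contains the unit ball centered at $(0,\dots,0,2)$. Fix a nonzero smooth function $0\le W\le1$ supported in that ball. The last display is at least a constant times
$$\int W(\zeta)\Big|\sum_lv_le^{-\mathrm i\,p_l\cdot\zeta}\Big|^2d\zeta=\sum_{l,l'}v_lv_{l'}\widehat W(p_l-p_{l'}).$$
Since $|\widehat W(p)|\lesssim|p|^{-d-1}$, separation gives $\sum_{l'\ne l}|\widehat W(p_l-p_{l'})|\lesssim\Lambda_0^{-d-1}$ for each $l$. For large $\Lambda_0$ this is at most $\widehat W(0)/2$. The quadratic form is then at least $\widehat W(0)|v|^2/2$. ∎
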